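# Global H^∞ Optimality for Lipschitz Nonlinear Models: An Extension of the LMS Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Hassibi, Sayed and Kailath proved that, for a linear model with exciting inputs of norm at most $H$ and a learning rate with $\sqrt\mu H<1$, the LMS algorithm attains the least possible energy gain from disturbances to prediction errors, namely one. We extend this theorem to nonlinear models with $n$ real weights. Suppose that each output is a known linear function of the weights, of norm at most $H$, plus a known $\ell$-Lipschitz function. If the model is exciting and $\sqrt\mu\,(H+8\sqrt n\,\ell)\le1$, then the optimal gain over all weights and all disturbances is still exactly one. It is attained by an explicit, generally infinite-dimensional, filter that reduces to LMS when $\ell=0$. For this class of models the condition has the right form: no causal filter allows the constant $8$ to be replaced by a number below $1/12$. Moreover, when $\ell>0$, every deterministic filter that predicts by substituting a past weight estimate into the model has infinite gain on some smooth model of the class.

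## 1 Introduction

An adaptive filter is often used where little is known about the noise, so guarantees that hold for every disturbance are of particular value. The basic guarantee of this kind is due to Hassibi, Sayed and Kailath [1]. For a linear model and a small enough learning rate, the prediction error energy of LMS is at most the disturbance energy. When the inputs are exciting, no filter has a smaller worst-case ratio.

Many models, neural networks among them, are nonlinear in their weights, and for these the picture has been less complete. Backpropagation is *locally* H^∞ optimal: its gain is near one when the initial error and the noise are small enough [2]. Azizan and Hassibi [3] proved a global minimax property of stochastic mirror descent for nonlinear models. Their criterion replaces the squared prediction error by a Bregman-type expression that may be negative, so it does not bound the error energy. In online learning, chaining gives regret bounds for Lipschitz classes [4], and bounded classes of finite covering dimension can be learned with finite total loss when there is no noise [5]. These bounds contain additive terms that do not vanish with the disturbance, so they do not bound an energy gain either.

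The closest earlier work is that of Hassibi and Kailath [6], who proposed infinite-dimensional global estimators. As we recall it (we have not been able to recheck its hypotheses), that paper announces unit gain, with the proof omitted, under a dimension-free bound on the gradients. Its weight estimate is a fixed point of the accumulated gradient field, and the same kind of field is the state of our filter. However, Theorems 2 and 3 below show that, for general bounded smooth models, neither a dimension-free gradient condition nor any weight estimate can deliver unit gain.

We show that unit gain is nevertheless attainable, globally, for every uniformly Lipschitz model. The learning rate must account for the number of weights, and the filter must average over the gradient field. To our knowledge this is the first proof of global unit gain in this generality. It contains the LMS theorem [1, Theorem 6] as the case of zero nonlinearity, with no loss in the constant.

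The proof uses the energy argument in the appendix of [1], Morrey's inequality [7], and the idea of a squared $p$-norm as a potential, which comes from the $p$-norm algorithms [8, 9]. Sobolev spaces were used in online regression by Vovk [10], on the space of inputs; here they are placed on the space of weights. The additional ingredient is a Sobolev norm that selects its own spatial scale. This is what produces a bound that is quadratic in the weight error, with no additive constant.

Sec. 2 describes the model and Sec. 3 states the H^∞ problem. Sec. 4 proves two inequalities for the self-scaled norm. Sec. 5 gives the main theorem and the lower bound on its learning-rate condition. Sec. 6 compares the filter with backpropagation, Sec. 7 treats neural networks, and Secs. 8 and 9 contain remarks and the conclusion.

## 2 Nonlinear Adaptive Filtering

We observe real outputs

$$d_i=f_i(w)+v_i,\qquad f_i(w)=h_iw+\varphi_i(w),\qquad i\ge0. \tag{1}$$

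The weight vector $w\in\mathbb R^n$ and the disturbances $v_i$ are unknown and arbitrary. The row vector $h_i$ and the function $\varphi_i$ are revealed before $d_i$. We assume

$$|h_i|\le H,\qquad |\varphi_i(x)-\varphi_i(y)|\le \ell\,|x-y|\quad\text{for all }x,y\in\mathbb R^n, \tag{2}$$

where $|\cdot|$ is the Euclidean norm. The choice $\ell=0$ gives the linear model, up to known offsets. The choice $H=0$ allows any sequence of $\ell$-Lipschitz functions. By Rademacher's theorem, $\nabla\varphi_i$ exists almost everywhere and has norm at most $\ell$. The origin is placed at the initial guess for $w$.

A *filter* is a deterministic rule that computes a prediction $\hat z_i$ of $f_i(w)$ from $d_0,\dots,d_{i-1}$ and the model up to time $i$. We write

$$e_i=f_i(w)-\hat z_i,\qquad r_i=d_i-\hat z_i=e_i+v_i$$

for the prediction error and the observed residual.

For differentiable models, the usual gradient-based method is backpropagation:

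$$\hat z_i=f_i(\hat w_{|i-1}),\qquad \hat w_{|i}=\hat w_{|i-1}+\eta\, r_i\nabla f_i(\hat w_{|i-1}),\qquad \hat w_{|-1}=0. \tag{3}$$

For a linear model this is LMS with learning rate $\eta$.

## 3 The H^∞ Approach

Fix $\mu>0$.

**Definition 1 (Energy Gain)** *The gain, or H^∞ norm, of a filter on the model $\{f_i\}$ is the least $\gamma\ge0$ such that*

$$\sum_{i=0}^{N}e_i^2\le\gamma^2\Big(\mu^{-1}|w|^2+\sum_{i=0}^{N}v_i^2\Big) \tag{4}$$

*for all $N$, $w$ and $\{v_i\}$. It is infinite if there is no such $\gamma$.*

By causality, this agrees with the supremum of the infinite-horizon energy ratio used in [1].

**Problem 1 (Global H^∞ Adaptive Filtering)** *Determine the infimum $\gamma_{opt}$ of the gain over all filters, and find a filter that attains it.*

Since $e_i^2-v_i^2=2r_ie_i-r_i^2$, inequality (4) with $\gamma=1$ is equivalent to

$$2\sum_{i=0}^N r_if_i(w)\le\mu^{-1}|w|^2+\sum_{i=0}^N(2r_i\hat z_i+r_i^2). \tag{5}$$

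We therefore need a potential that dominates the function $2\sum r_if_i$, up to a quadratic, and whose increments are at most $2r_i\hat z_i+r_i^2$. The next section constructs one.

## 4 A Self-Scaled Norm for Gradient Fields

### 4.1 Definition

Put $p=4n$, and let $\omega_n$ be the volume of the unit ball. For $s>0$ define

$$\nu_s(x)=\frac{s^n}{\omega_n(s^n+|x|^n)^2},\qquad 
\alpha_s(x)=\frac1p\,\frac{\partial\log\nu_s(x)}{\partial\log s}=\frac14\,\frac{|x|^n-s^n}{|x|^n+s^n}. \tag{6}$$

The substitution $y=|x|^n/s^n$ shows that $\nu_s$ is a probability density on $\mathbb R^n$. Also, $|\alpha_s|\le1/4$, and $\alpha_s(x)$ is nonincreasing in $s$.

A *field* is a bounded measurable map $G:\mathbb R^n\to\mathbb R^n$, considered up to null sets. Let $\|G\|_{\sup}$ be the essential supremum of $|G|$, and let

$$\|G\|_s=\Big(\int|G|^p\,\nu_s\,dx\Big)^{1/p}.$$

If $G\ne0$, the derivative of $\log\|G\|_s$ with respect to $\log s$ is an average of $\alpha_s$, so it lies in $[-1/4,1/4]$. Hence there is exactly one $s>0$ with

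$$\|G\|_s=s. \tag{7}$$

Call this number $S(G)$, and set $S(0)=0$. Then $S(G)\le\|G\|_{\sup}$. We shall not need $S$ itself to be a norm.

For $G\ne0$ and $s=S(G)$, define the linear functional

$$D_G(u)=s^2\,\frac{\int|G|^{p-2}\,G^Tu\;\nu_s\,dx}{\int|G|^p(1-\alpha_s)\,\nu_s\,dx}, \tag{8}$$

and set $D_0=0$. For constant fields these quantities are simply $S(G)=|G|$ and $D_G(u)=G^Tu$.

### 4.2 Two Inequalities

The first inequality takes the place of the expansion of $|G+u|^2$.

**Lemma 1 (Quadratic Upper Bound)** *For all fields $G$ and $u$,*

$$S(G+u)^2\le S(G)^2+2D_G(u)+\Lambda_n\|u\|_{\sup}^2,\qquad \Lambda_n=\tfrac43(5n-1). \tag{9}$$

**Proof:** Assume $u\ne0$. Put $G^t=G+tu$, $s=s(t)=S(G^t)$ and $\sigma=\log s$. First consider a value of $t$ for which $G^t$ is not the zero field.

The function $|G^t|^p$ is a polynomial in $t$ with bounded coefficients. Each derivative of $\nu_s$ with respect to $\log s$ is bounded by a multiple of $\nu_s$. So the implicit function theorem shows that $\sigma$ is smooth near $t$, and we may differentiate under the integral in

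$$\int |G^t|^p\,s^{-p}\,\nu_s\,dx=1. \tag{10}$$

Let $E$ denote expectation with respect to the density in (10). Points where $G^t(x)=0$ contribute nothing to the first two derivatives, because $p\ge4$. At the other points write the integrand as $e^{p\psi}$, and put

$$b=\frac{u^TG^t}{|G^t|^2},\qquad q=\frac{|u|^2}{|G^t|^2}.$$

By the Cauchy–Schwarz and Hölder inequalities,

$$Eb^2\le Eq\le\|u\|_{\sup}^2/s^2. \tag{11}$$

Since $\alpha_s$ is nonincreasing in $s$, differentiation in $t$ gives

$$\psi'=b-(1-\alpha_s)\sigma',\qquad \psi''\le q-2b^2-(1-\alpha_s)\sigma''.$$

Differentiating (10) once and twice gives $E\psi'=0$ and $E\psi''+pE(\psi')^2=0$.

Let $\beta=Eb$, let $\tau$ be the standard deviation of $b$, and let $\theta=1-E\alpha_s\ge3/4$. The first identity says that $\sigma'=\beta/\theta$. Consequently

$$(s^2)'=2D_{G^t}(u),\qquad |(s^2)'|\le\tfrac83\,s\,\|u\|_{\sup}. \tag{12}$$

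The standard deviation of $\alpha_s$ is at most $1/4$, so

$$E(\psi')^2=\operatorname{Var}(b+\alpha_s\sigma')\le\Big(\tau+\frac{|\beta|}3\Big)^2\le\frac54\tau^2+\frac59\beta^2 .$$

The second identity, together with $2\theta(\sigma')^2\le\frac83\beta^2$ and $p=4n$, now yields

$$\begin{aligned}
\theta\big(\sigma''+2(\sigma')^2\big)&\le Eq+(5n-2)\tau^2+\Big(\frac{20n}9+\frac23\Big)\beta^2\\
&\le Eq+(5n-2)Eb^2\;\le\;(5n-1)Eq .
\end{aligned}$$

Here we used $20n/9+2/3\le5n-2$ for $n\ge1$. By (11),

$$(s^2)''=2s^2\big(\sigma''+2(\sigma')^2\big)\le2\Lambda_n\|u\|_{\sup}^2. \tag{13}$$

There is at most one $t_0$ with $G^{t_0}=0$. If it exists, then $s(t)\le|t-t_0|\,\|u\|_{\sup}$. By (12), $s^2$ is therefore continuously differentiable through $t_0$, with derivative zero there. In either case we may integrate (13) twice over $[0,1]$, which gives (9). ∎

The second inequality takes the place of $2|G^Tw|\le|G|^2+|w|^2$. Its proof is the classical proof of Morrey's inequality, with attention to the weight and the constants.

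**Lemma 2 (Pointwise Bound)** *Let $c_n=(6\cdot2^{1/n})^{1/2}$. For every Lipschitz function $M:\mathbb R^n\to\mathbb R$ and every $w$,*

$$2|M(w)-M(0)|\le c_n\big(S(\nabla M)^2+|w|^2\big). \tag{14}$$

**Proof:** We may assume $w\ne0$ and $\nabla M\ne0$. Let $B$ be the closed ball with diameter $[0,w]$. Write $\operatorname{av}$ for the average over $y\in B$, and put $I=(\operatorname{av}|\nabla M|^p)^{1/p}$.

Suppose first that $M$ is smooth. For $a\in\{0,w\}$,

$$|M(a)-\operatorname{av}M|\le\int_0^1\operatorname{av}\Big[\,|\nabla M(a+t(y-a))|\;|y-a|\,\Big]dt .$$

We have $\operatorname{av}|y-a|^2\le|w|^2/2$. The set $a+t(B-a)$ lies in $B$ and has $t^n$ times its volume, so

$$\operatorname{av}|\nabla M(a+t(y-a))|^p\le t^{-n}I^p.$$

Since $p\ge2$, the integrand above is at most $t^{-1/4}I|w|/\sqrt2$. Adding the bounds for the two values of $a$ gives

$$|M(w)-M(0)|\le\tfrac43\sqrt2\,|w|\,I. \tag{15}$$

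Mollification and bounded convergence extend (15) to Lipschitz $M$.

Now let $s=S(\nabla M)$ and $\rho=\max(|w|/s,\;s/|w|)$. On $B$ we have $\nu_s\ge\nu_s(w)$, and $B$ has volume $\omega_n(|w|/2)^n$. Therefore

$$I^p\le 2^n\,\frac{(s^n+|w|^n)^2}{s^n|w|^n}\,\|\nabla M\|_s^p\le4\,(2\rho)^n s^p ,$$

that is, $I\le2^{1/(2n)}(2\rho)^{1/4}s$. Two applications of the weighted arithmetic–geometric mean inequality give

$$\rho^{1/4}\le(5/8)^{5/8}(3/8)^{3/8}\,(\rho+\rho^{-1})\le\tfrac{17}{32}(\rho+\rho^{-1}).$$

Finally, $s|w|(\rho+\rho^{-1})=s^2+|w|^2$. So (14) holds with the constant $\frac43\sqrt2\cdot2^{1/4}\cdot\frac{17}{16}\cdot2^{1/(2n)}$, whose square is less than $5.7\cdot2^{1/n}$. ∎

The two constants satisfy

$$\Lambda_nc_n^2=8(5n-1)2^{1/n}\le64n. \tag{16}$$

This is an equality for $n=1$, and follows from $40\sqrt2<64$ for $n\ge2$.

## 5 Main Result

**Definition 2 (Exciting Models)** *The model $\{f_i\}$ is exciting if $\sum_i(f_i(w)-f_i(0))^2=\infty$ for some $w$.*

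For a linear model this is equivalent to $\sum_i|h_i|^2=\infty$, which is the condition in [1].

### 5.1 The Optimal Filter

**Theorem 1 (Global H^∞ Optimality)** *Consider the model (1)–(2), and suppose that*

$$\sqrt\mu\,\big(H+8\sqrt n\,\ell\big)\le1. \tag{17}$$

*Put $\kappa=8\ell\sqrt{n\mu}\in[0,1]$. Starting from the vector $\hat w_{|-1}=0$ and the field $G_{-1}=0$, define*

$$\begin{aligned}
\hat z_i&=\varphi_i(0)+h_i\hat w_{|i-1}+c_nD_{G_{i-1}}(\nabla\varphi_i),\\
\hat w_{|i}&=\hat w_{|i-1}+\frac{\mu}{1-\kappa}\,h_i^T\,(d_i-\hat z_i),\\
G_i&=G_{i-1}+\frac{c_n\mu}{\kappa}\,\nabla\varphi_i\,(d_i-\hat z_i).
\end{aligned} \tag{18}$$

*If $\kappa=0$, keep $G_i=0$. If $\kappa=1$, so that $H=0$, keep $\hat w_{|i}=0$. Then, for every $w\in\mathbb R^n$, every $\{v_i\}$ and every $N$,*

$$\sum_{i=0}^Ne_i^2\le\mu^{-1}|w|^2+\sum_{i=0}^Nv_i^2. \tag{19}$$

*If the model is also exciting, then $\gamma_{opt}=1$ and the filter (18) is H^∞ optimal.*

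When $\ell=0$, the recursion (18) is LMS with learning rate $\mu$, and (17) reads $\mu H^2\le1$. In general, $G_i(x)$ is the weight vector that a gradient algorithm would have accumulated from the same residuals if it had evaluated every gradient of the nonlinear part at $x$. The filter combines these vectors over all $x$. It emphasizes the points where they are large, and it searches at a scale equal to their own size.

**Proof of Theorem 1:** Subtracting $\varphi_i(0)$ from $f_i$, $d_i$ and $\hat z_i$, we may assume that $\varphi_i(0)=0$. Define

$$U_i=\frac{1-\kappa}{\mu}\,|\hat w_{|i}|^2+\frac\kappa\mu\,S(G_i)^2 .$$

If $\kappa$ is $0$ or $1$, the corresponding part of the model vanishes and its terms are omitted below.

Condition (17) says that $\mu H^2\le(1-\kappa)^2$. So at time $i$ the first term of $U$ increases by

$$2r_ih_i\hat w_{|i-1}+\frac{\mu|h_i|^2}{1-\kappa}\,r_i^2\;\le\;2r_ih_i\hat w_{|i-1}+(1-\kappa)r_i^2 .$$

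By Lemma 1, (16) and $\kappa^2=64n\mu\ell^2$, the second term increases by at most

$$2r_ic_nD_{G_{i-1}}(\nabla\varphi_i)+\frac{\Lambda_nc_n^2\mu\ell^2}{\kappa}\,r_i^2\;\le\;2r_ic_nD_{G_{i-1}}(\nabla\varphi_i)+\kappa r_i^2 .$$

Adding these bounds and summing over time, with $U_{-1}=0$, gives

$$U_N\le\sum_{i=0}^N(2r_i\hat z_i+r_i^2). \tag{20}$$

Next, for every $w$,

$$2\Big|\sum_{i=0}^Nr_ih_iw\Big|=\frac{2(1-\kappa)}\mu\,|\hat w_{|N}^Tw|\le\frac{1-\kappa}\mu\big(|\hat w_{|N}|^2+|w|^2\big).$$

The field $G_N$ is the gradient of $M=(c_n\mu/\kappa)\sum_{i\le N}r_i\varphi_i$. Lemma 2 therefore gives

$$2\Big|\sum_{i=0}^Nr_i\varphi_i(w)\Big|\le\frac\kappa\mu\big(S(G_N)^2+|w|^2\big).$$

Combining the last two inequalities with (20), we obtain, for arbitrary data and every $w$,

$$2\Big|\sum_{i=0}^Nr_if_i(w)\Big|\le\mu^{-1}|w|^2+\sum_{i=0}^N(2r_i\hat z_i+r_i^2). \tag{21}$$

This implies (5), and hence (19).

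For the lower bound we follow [1, Sec. 5.1]. Take any filter with finite gain $\gamma$, and feed it the data $d_i=f_i(0)$. These data arise from $w=0$ and $v=0$, so (4) forces $\hat z_i=f_i(0)$. They also arise from the vector $w$ of Definition 2, with $v_i=f_i(0)-f_i(w)=-e_i$. Both sums in (4) are then equal and tend to infinity, so $\gamma\ge1$. ∎

### 5.2 The Bound on the Learning Rate

The number of weights does not appear in the condition for LMS. We now show that it must appear in (17), and in the same additive form.

Fix a smooth $1$-Lipschitz function $\chi$, supported in the open unit ball of $\mathbb R^n$, with $0\le\chi\le\chi(0)=0.99$. Such a function is obtained by mollifying a truncated cone.

**Theorem 2 (Necessity of the Term $\sqrt n\,\ell$)** *Let $H\ge0$ and $\ell>0$. For every filter there is an exciting model satisfying (2), with each $\varphi_i$ bounded and smooth, on which the gain is at least*

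$$\sqrt\mu\,\big(H+\tfrac1{12}\sqrt n\,\ell\big).$$

**Proof:** We construct finitely many noise-free observations with $w\neq0$ and

$$\sum e_i^2\ge(H+\sqrt n\,\ell/12)^2|w|^2.$$

Repeating any nonconstant admissible map afterwards makes the model exciting.

Suppose $n\le144$. Take $h_0x=Hx_1$, and a bounded smooth $\ell$-Lipschitz function $\varphi_0$ that equals $\ell x_1$ for $|x_1|\le1$. One of the vectors $w=(\pm1,0,\dots,0)^T$ gives $|e_0|\ge H+\ell$, which suffices.

Suppose $n\ge145$. Put $k=\lfloor(n-1)/2\rfloor\ge0.49n$, and work in $\mathbb R^k\times\mathbb R^{k+1}\subseteq\mathbb R^n$. By comparison of volumes, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^k$ has at least $2^k$ points. Label $2^k$ of them $C(\xi)$, with $\xi\in\{-1,1\}^k$. Define

$$y(\xi)=\sqrt k\,\big(C(\xi),\tfrac14\big),\qquad w_{\xi,\pm}=\big(\xi,\pm y(\xi)\big),\qquad\epsilon=\sqrt k/4 .$$

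The points $w_{\xi,\pm}$ are at mutual distance at least $2\epsilon$. For $j=1,\dots,k$, present the map

$$x\longmapsto Hx_j+\ell\epsilon\sum_{\xi,\pm}\xi_j\,\chi\Big(\frac{x-w_{\xi,\pm}}\epsilon\Big).$$

The bumps have disjoint supports, so (2) holds. At $w_{\xi,\pm}$ this map takes the value $\xi_j(H+0.99\ell\epsilon)$, which depends only on $\xi_j$. We can therefore choose the signs $\xi_j$ one after another so that each error has magnitude at least $H+0.99\ell\epsilon$.

With $y=y(\xi)$ now fixed, present the linear map with row vector $H\,(0,\,y^T)/|y|$. Choose the last sign so that the error has magnitude at least $H|y|$.

The resulting weight vector has $|w|^2=k+|y|^2\le33k/16$. Put $\lambda=k/|w|^2\ge16/33$. By convexity of the square,

$$\frac{\sum e_i^2}{|w|^2}\ge\lambda(H+0.99\ell\epsilon)^2+(1-\lambda)H^2\ge(H+0.99\lambda\ell\epsilon)^2 .$$

Finally, $0.99\lambda\epsilon\ge0.12\sqrt k\ge0.084\sqrt n>\sqrt n/12$. ∎

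Let $\mu_*$ be the supremum of the values of $\mu$ for which a single filter has gain at most one on every model satisfying (2). For $\ell>0$, Theorems 1 and 2 give

$$H+\tfrac1{12}\sqrt n\,\ell\;\le\;\mu_*^{-1/2}\;\le\;H+8\sqrt n\,\ell . \tag{22}$$

If $\mu$ violates (17), one can run (18) with the parameter $(H+8\sqrt n\,\ell)^{-2}$ instead. Its gain is then at most $\sqrt\mu\,(H+8\sqrt n\,\ell)$. By Theorem 2, this is optimal over the class up to an absolute factor.

## 6 An Illustrative Example

Consider a single neuron with one weight, $f_i(w)=\tanh(x_iw)$, where $|x_i|\le1$. With $h_i=x_i/2$, condition (2) holds for $H=\ell=1/2$. Theorem 1 applies whenever $\mu\le4/81$.

Let $x_i=1$ and $w=0$, and let the disturbance be a single impulse $v_0=V>0$. The filter (18) has total error energy at most $V^2$.

Backpropagation (3), with any rate $\eta>0$, jumps to $\hat w_{|0}=\eta V$. As long as its estimate is at least $\eta V/2$, each step lowers the estimate by at most $4\eta e^{-\eta V}$. It therefore makes at least $Ve^{\eta V}/8$ errors of magnitude at least $\tanh(\eta V/2)$. Its error energy grows exponentially in $V$, and its gain is infinite.

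### 6.1 Discussion

One might try to repair this with a better weight estimate, such as that of the extended Kalman filter or of exact nonlinear least squares. Over the class (2), no such repair is possible.

**Theorem 3 (Failure of Weight Estimates)** *Let $n\ge1$, $\ell>0$ and $\mu>0$. Consider any filter of the form $\hat z_i=f_i(\hat w_{|i-1})$, where $\hat w_{|i-1}$ is a deterministic function of the model and outputs before time $i$. There is a sequence of smooth, compactly supported, $\ell$-Lipschitz maps $f_i$ on which its gain is infinite.*

**Proof:** All outputs will be $d_i=0$. We construct the maps in consecutive blocks, indexed by $K=2,3,\dots$.

For block $K$, choose $K$ points of the unit ball at mutual distance at least $2\epsilon$, where $0<\epsilon\le1$. During this block present

$$f_i(x)=\ell\epsilon\,\chi\big((x-\hat w_{|i-1})/\epsilon\big).$$

Every prediction in the block equals $a=0.99\ell\epsilon$.

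Suppose that the block has length $L$ and follows $T$ earlier steps. Each of its maps is nonzero at no more than one of the $K$ points. Hence one of these points, $w$, has $f_i(w)\ne0$ at no more than $L/K$ times in the block. With this $w$ and $v_i=-f_i(w)$, the energy ratio at the end of the block is at least

$$\frac{a^2L(1-1/K)}{\mu^{-1}+T\ell^2+a^2L/K}.$$

Choose $L$ so large that this exceeds $(K-1)/2$. Since $K$ is unbounded, the gain is infinite. ∎

For linear models, predicting the output and estimating the weights lead to the same optimal gain. For Lipschitz nonlinear models under (17), the first gives gain one, while the second gives infinite gain in the worst case.

## 7 Neural Networks

A multilayer network is usually not globally Lipschitz in its weights. With bounded inputs and Lipschitz activations, however, it is Lipschitz on each ball, uniformly in the input. This is enough to keep the coefficient one on the noise energy.

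**Corollary 1 (Locally Lipschitz Models)** *Suppose that, for every $R$, each $f_i$ is $\ell(R)$-Lipschitz on $\{|w|\le R\}$, where $\ell(\cdot)$ is a known positive, continuous, nondecreasing function. Then there is a filter such that, for all $w$, $\{v_i\}$ and $N$,*

$$\sum_{i=0}^Ne_i^2\le64\,n\,\ell(|w|)^2|w|^2+\sum_{i=0}^Nv_i^2 .$$

**Proof:** The map $\Theta(w)=\ell(|w|)w$ is a homeomorphism of $\mathbb R^n$. For $|w'|\le|w|$,

$$\begin{aligned}
(\Theta(w)-\Theta(w'))^T(w-w')&=\ell(|w'|)|w-w'|^2+\big(\ell(|w|)-\ell(|w'|)\big)\,w^T(w-w')\\
&\ge\ell(|w'|)|w-w'|^2 .
\end{aligned}$$

Therefore

$$|f_i(w)-f_i(w')|\le\frac{\ell(|w|)}{\ell(|w'|)}\,|\Theta(w)-\Theta(w')|.$$

The ratio tends to one as the two points approach each other, uniformly on compact sets. Subdividing line segments then shows that $f_i\circ\Theta^{-1}$ is $1$-Lipschitz. Apply Theorem 1 to these maps, with weight vector $\Theta(w)$, $H=0$ and $\mu=1/(64n)$. ∎

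For one hidden layer of rectified linear units, the dependence on the number of units disappears.

**Corollary 2 (Networks of Arbitrary Width)** *Let $x_i$ be row vectors in $\mathbb R^n$ with $|x_i|\le1$. There is a single filter with the following property. For every finite network $z_i=\sum_ka_k\max(x_ib_k,0)$, all observations $d_i=z_i+v_i$, and every $N$,*

$$\sum_{i=0}^N(z_i-\hat z_i)^2\le\big(\tfrac12+4\sqrt n\big)^2\Big(\sum_k|a_k||b_k|\Big)^2+\sum_{i=0}^Nv_i^2 .$$

**Proof:** Run (18) for the single unit $f_i(w)=\frac12x_iw+\frac12|x_iw|$, with $H=\ell=\frac12$ and $\mu^{-1}=(\frac12+4\sqrt n)^2$.

Let $P=\sum_k|a_k||b_k|$. By homogeneity, the sequence $\{z_i\}$ is a convex combination of sequences $\{\pm f_i(w)\}$ with $|w|=P$. Averaging (21) gives

$$2\sum r_iz_i\le\mu^{-1}P^2+\sum(2r_i\hat z_i+r_i^2).$$

As in (5), this is equivalent to the claim. ∎

## 8 Further Remarks

**Vector and Complex Data.** Theorem 1 holds with the same constants for outputs in $\mathbb R^m$, where $H$ now bounds the operator norm of $h_i$. In the update of $G_i$, replace $\nabla\varphi_i\,r_i$ by $\nabla(r_i^T\varphi_i)$, which has norm at most $\ell|r_i|$, and form the prediction componentwise. Since $D_G$ is linear, the proof is unchanged. Complex models are covered by counting real and imaginary parts separately.

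**Computation.** The field $G_i$ is a linear combination of the past gradients. Unless these lie in a fixed finite-dimensional space, the memory grows with time. Each prediction requires the solution of the scalar equation (7) and the evaluation of $n$-dimensional integrals. We make no claim of computational efficiency.

**The Constant in the Learning Rate.** We have not closed the gap between $1/12$ and $8$ in (22). Theorem 2 concerns the whole class (2), and a particular architecture may admit a larger learning rate.

## 9 Conclusion

The unit energy gain of LMS does not depend on linearity of the model. For every exciting model that is linear up to an $\ell$-Lipschitz term, the optimal global gain is one whenever $\sqrt\mu\,(H+8\sqrt n\,\ell)\le1$. Over this class, nonlinearity forces two changes: a term of order $\sqrt n\,\ell$ in the learning-rate condition, and a prediction that is not formed from a single weight estimate.
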